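\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\H{\mathbb{H}}
\def\V{\mathbb{V}}
\def\L{\mathbb{L}}
\def\Lr{\mathrm{L}}
\def\C{\mathrm{C}}
\def\D{\mathfrak{D}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\P{\mathcal{P}}
\def\U{\mathcal{U}}
\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\d{\mathrm{d}}
\def\m{\mathfrak{m}}
\def\f{\boldsymbol{f}}
\def\wi{\widetilde}
\def\eps{\varepsilon}

\title[Sharp uniqueness threshold for 3D critical CBFEs]{The sharp uniqueness threshold for three-dimensional critical convective Brinkman--Forchheimer equations with energy-class forces}
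\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the 3D critical convective Brinkman--Forchheimer equations, with viscosity $\mu$ and cubic damping coefficient $\beta$, on a bounded $\C^2$-domain with the no-slip condition. Weak solutions are known to be unique for all forces in $\Lr^2(0,T;\V')$ when $2\beta\mu\geq1$. We prove that they are unique for all such forces if and only if $4\beta\mu\geq1$. Whenever $4\beta\mu<1$, every finite-energy initial velocity admits a dense set of forces with a continuum of weak solutions, all satisfying the energy equality. The same condition is necessary and sufficient for the state-independent Lipschitz estimate of the control-to-state mapping that is used in the velocity tracking problem. The main step is to show that, below the threshold, the linearized system on $\R^3$ is approximately controllable from every nonzero state, with the base flow as the control. Uniqueness for forces in $\Lr^2(0,T;\L^2)$ below the threshold is not decided here.
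\end{abstract}

\maketitle

\section{Introduction}

This article determines the range of coefficients in which the 3D critical convective Brinkman--Forchheimer equations (CBFEs) are uniquely solvable in the energy class. On a bounded domain $\D\subset\R^3$ with $\C^2$-boundary, the equations are
\begin{equation}\label{CBF}
\left\{
\begin{aligned}
\frac{\partial\m}{\partial t}-\mu\Delta\m+(\m\cdot\nabla)\m+\alpha\m+\beta|\m|^2\m+\nabla\pi&=\f &&\text{in }\D\times(0,T),\\
\nabla\cdot\m&=0 &&\text{in }\D\times(0,T),\\
\m&=0 &&\text{on }\partial\D\times(0,T),\\
\m(0)&=\m_0 &&\text{in }\D.
\end{aligned}
\right.
\end{equation}
They govern the velocity $\m$ and the pressure $\pi$ of a fluid driven through a porous medium by a force $\f$. Throughout, $\mu,\beta,T>0$ and $\alpha\geq0$. The cubic damping scales like the Navier--Stokes equations (NSEs), so its strength is measured by the dimensionless number $\beta\mu$.

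Weak solutions exist for all values of $\beta\mu$ \cite{AO}, and each of them satisfies the energy equality \cite{HR,FHR}. The well-posedness theory, in contrast, assumes that $\beta\mu$ is large. Hajduk and Robinson \cite{HR} obtained global strong solutions on the torus for $4\beta\mu\geq1$. Gautam and Mohan \cite{GM} proved uniqueness of weak solutions for $\m_0\in\H$ and $\f\in\Lr^2(0,T;\V')$ when $2\beta\mu\geq1$ (see Section \ref{sec2} for the notation). For the damping $\beta|\m|^{r-1}\m$ with $r>3$ they need no restriction. Kinra and Cipriano \cite{KC} derived first-order optimality conditions for the velocity tracking problem when $2\beta\mu>1$. Their argument rests on a Lipschitz estimate for the control-to-state mapping whose constant does not depend on the states.

All these restrictions arise when Young's inequality is used to share the convective term between viscosity and damping. One may therefore suspect that they belong to the method and not to the equations. We show that a restriction is necessary and that its exact form is $4\beta\mu\geq1$.

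For the forced NSEs, Albritton, Bru\'e and Colombo \cite{ABC,ABC2} constructed non-unique Leray--Hopf solutions with $\f\in\Lr^1(0,T;\L^2)$. For the unforced NSEs, see \cite{HWY,HQSZ}. The construction in \cite{ABC} starts from an unstable Euler vortex at a very large Reynolds number, so treating the damping as a perturbation of it can be expected to cover only very small $\beta\mu$. Near $4\beta\mu=1$ the situation is different: a growing perturbation must almost attain equality in each inequality of the uniqueness proof.

Let us explain how this can happen. The linearization of \eqref{CBF} with $\alpha=0$ around a flow $U$ is
\begin{equation}\label{lin-intro}
\partial_tv-\mu\Delta v+(U\cdot\nabla)v+(v\cdot\nabla)U+\beta\{|U|^2v+2(U\cdot v)U\}+\nabla\pi=0,\qquad\nabla\cdot v=0.
\end{equation}
Since the force is at our disposal, $U$ can be regarded as a control. Take
\[
U=g(t)(\cos x_3,\sin x_3,0),\qquad v=p(t)(0,0,1)+q(t)(-\sin x_3,\cos x_3,0).
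\]
Then \eqref{lin-intro} reduces to two ordinary differential equations. A suitable $g$ increases $|v|^2=p^2+q^2$ from the state $(p,q)=(1,0)$ precisely when $4\beta\mu<1$. The gain is small, but it is pointwise. It can therefore be repeated at higher and higher frequencies, with wave vectors parallel to the current field. This produces a very large, rapidly oscillating $v$. We then use the \emph{damping}, which can be made to depend on position and direction, to turn a small part of the oscillation into a prescribed slowly varying field. This gives approximate controllability of \eqref{lin-intro}. Finally, we steer a perturbation from each dyadic scale to the next, starting at scale zero.

Several ingredients have precedents. The concentration of the force at a point along parabolic scales is as in \cite{ABC,ABC2}. Perturbations handed from one scale to the next also occur in \cite{HQSZ,PE}. The growth of $q$ is the lift-up effect \cite{EP}. Successive helical corrections go back to Nash \cite{Nash}, and to De Lellis and Sz\'ekelyhidi \cite{DS} for fluids. Large fast controls are a standard tool of geometric control \cite{AS}. Rowan \cite{Rowan} built a dynamo by choosing each piece of the flow according to the current field. Our reduction to finitely many controls resembles Hilden's proof of Lomonosov's theorem \cite{Mi}.

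\subsection*{Main results}
Weak and strong solutions are understood in the sense of Definition \ref{def-weak}. The class of weak solutions is the one used in \cite{GM,KC}. In particular, they belong to $\C([0,T];\H)\cap\Lr^2(0,T;\V)\cap\Lr^4(0,T;\L^4)$ and satisfy the energy equality.

\begin{theorem}\label{thm1}
Let $\m_0\in\H$.
\begin{enumerate}
\item[(i)] If $4\beta\mu\geq1$, then \eqref{CBF} has exactly one weak solution for every $\f\in\Lr^2(0,T;\V')$.
\item[(ii)] If $4\beta\mu<1$, then for all $\f_0\in\Lr^2(0,T;\L^2)$, $\gamma\in[1,\frac43)$ and $\eps>0$ there is a force $\f$ with
\[
\|\f-\f_0\|_{\Lr^2(0,T;\V')}+\|\f-\f_0\|_{\Lr^\gamma(0,T;\L^2)}<\eps
\]
for which \eqref{CBF} has a continuum of distinct weak solutions. In particular, such forces are dense in $\Lr^2(0,T;\V')$.
\end{enumerate}
\end{theorem}

Part (i) is the usual energy argument, centred at the midpoint of the two solutions, and we claim no novelty for it. Our contribution is part (ii). For a fluid at rest, we can arrange that nothing singular happens at positive times.

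\begin{theorem}\label{thm2}
Let $4\beta\mu<1$, $\m_0=0$ and $x_0\in\D$. There is a force
\[
\f\in\Lr^2(0,T;\V')\cap\Lr^1(0,T;\L^2)\cap\C^\infty(\overline{\D}\times(0,T]),\qquad|\f(x,t)|\leq C\big(|x-x_0|+\sqrt t\big)^{-3},
\]
for which \eqref{CBF} has two distinct weak solutions that are strong on $[\tau,T]$ for every $\tau\in(0,T)$.
\end{theorem}

The last result concerns square-integrable controls, as in \cite{KC}.

\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(i)] Let $4\beta\mu\geq1$. The states $\m_1,\m_2$ with a common initial value and controls $\f_1,\f_2\in\Lr^2(0,T;\L^2)$ satisfy
\[
\sup_{0\leq t\leq T}\|\m_1(t)-\m_2(t)\|_2\leq\|\f_1-\f_2\|_{\Lr^1(0,T;\L^2)}.
\]
\item[(ii)] Let $4\beta\mu<1$ and $\m_0=0$. There are controls $\f_l,\wi\f_l\in\Lr^\infty(\D\times(0,T))$, $l\in\mathbb N$, whose states $\m_l,\wi\m_l$ are unique and strong on $[0,T]$, such that
\[
\lim_{l\to\infty}\|\f_l-\wi\f_l\|_{\Lr^\infty(\D\times(0,T))}=0,\qquad\liminf_{l\to\infty}\|\m_l-\wi\m_l\|_{\Lr^2(0,T;\H)}>0.
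\]
Both sequences of controls converge in $\Lr^2(0,T;\V')\cap\Lr^1(0,T;\L^2)$.
\end{enumerate}
\end{theorem}

The class of forces matters in these statements. The exponent $\gamma=\frac43$ is the scale-invariant one, and we do not claim that the sequences in Theorem \ref{thm3}(ii) are bounded in $\Lr^2(0,T;\L^2)$. Thus our results do not decide uniqueness or regularity for $\f\in\Lr^2(0,T;\L^2)$ when $4\beta\mu<1$.

\subsection*{Organization of the paper}
Section \ref{sec2} fixes the notation. Section \ref{sec3} collects the properties of the state equation and settles the case $4\beta\mu\geq1$. The controllability of the linearized system is proved in Section \ref{sec4}. In Section \ref{sec5} we iterate it over dyadic scales and complete the proofs of the main results.

\section{Mathematical formulation}\label{sec2}

\subsection{Functional setting}
For a domain $\mathcal O\subset\R^3$, let $\mathcal V(\mathcal O)$ be the set of divergence-free fields in $\C_c^\infty(\mathcal O;\R^3)$. Its closures in $\L^2(\mathcal O)$ and $\H^1(\mathcal O)$ are $\H(\mathcal O)$ and $\V(\mathcal O)$. We write $\H=\H(\D)$ and $\V=\V(\D)$, and give $\V$ the norm $\|\nabla\cdot\|_2$. The $\L^p$-norm is $\|\cdot\|_p$, the $\L^2$-product is $(\cdot,\cdot)$, and dualities are written $\langle\cdot,\cdot\rangle$. Fields are extended by zero outside their domain, so $\H(\mathcal O)\subset\H(\R^3)$ and $\V(\mathcal O)\subset\V(\R^3)$. Recall that $\H(\R^3)$ and $\V(\R^3)$ consist of all divergence-free fields in $\L^2(\R^3)$ and $\H^1(\R^3)$.

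The norm of $\H^{-1}(\R^3)$ is denoted by $\|\cdot\|_{-1}$. By Rellich's theorem,
\begin{equation}\label{rellich}
z_n\rightharpoonup0\text{ in }\L^2(\R^3)\text{ with supports in a fixed ball}\quad\Longrightarrow\quad\|z_n\|_{-1}\to0.
\end{equation}

\subsection{Linear operator}
The orthogonal projection of $\L^2(\mathcal O)$ onto $\H(\mathcal O)$ is $\P$. On $\R^3$ it is a Fourier multiplier of norm one on every Sobolev space $\H^k(\R^3)$, $k\in\mathbb Z$. On $\D$, the Stokes operator $\A:\V\to\V'$ is given by $\langle\A u,\psi\rangle=(\nabla u,\nabla\psi)$. Its domain in $\H$ is $\mathrm D(\A)=\V\cap\H^2(\D)\subset\L^\infty(\D)$, with equivalent norms \cite{Temam}.

\subsection{Trilinear form and bilinear operator}
Let $b(u,v,w)=\int(u\cdot\nabla)v\cdot w\,\d x$. For $u,v,w\in\V(\mathcal O)$ we have $b(u,v,w)=-b(u,w,v)$. The operator $\B:\V\to\V'$ is defined by $\langle\B(u),\psi\rangle=-b(u,\psi,u)$. It satisfies $\langle\B(u),u\rangle=0$ and $\|\B(u)\|_{\V'}\leq\|u\|_4^2$.

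\subsection{Nonlinear operator}
For $a,z\in\R^3$, put
\[
c(a)=|a|^2a,\qquad M(a)z=|a|^2z+2(a\cdot z)a.
\]
The symmetric matrix $M(a)$ is the derivative of $c$ at $a$, and $|a|^2I\leq M(a)\leq3|a|^2I$. Expanding the cubic gives
\begin{gather}
c(a+z)-c(a)=M\big(a+\tfrac z2\big)z+\tfrac14|z|^2z,\label{midpoint}\\
|c(a+z)-c(a)-M(a)z|\leq3|a||z|^2+|z|^3.\label{taylor}
\end{gather}
We define $\mathcal C:\V\to\V'$ by $\langle\mathcal C(u),\psi\rangle=(c(u),\psi)$.

\section{State equation}\label{sec3}

In this section $\beta\mu$ is arbitrary unless stated otherwise.

\subsection{Abstract formulation and weak solutions}
Let $J=[t',t'']$ and $\f\in\Lr^2(J;\V')$. The abstract form of \eqref{CBF} is
\begin{equation}\label{abstract}
\frac{\d\m}{\d t}+\mu\A\m+\B(\m)+\alpha\m+\beta\mathcal C(\m)=\f.
\end{equation}

\begin{definition}\label{def-weak}
A \emph{weak solution} on $J$ is a function $\m\in\Lr^\infty(J;\H)\cap\Lr^2(J;\V)\cap\Lr^4(J;\L^4)$ which satisfies \eqref{abstract} in the sense of $\V'$-valued distributions. It is \emph{strong} on $J$ if also $\m\in\Lr^\infty(J;\V)\cap\Lr^2(J;\mathrm D(\A))$.
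\end{definition}

We use the following chain rule \cite[Chapter II, Theorem 1.8]{CV}. If $z\in\Lr^2(J;\V)\cap\Lr^4(J;\L^4)$ and $\partial_tz\in\Lr^2(J;\V')+\Lr^{4/3}(J;\L^{4/3})$, then $z\in\C(J;\H)$, and $\|z\|_2^2$ is absolutely continuous with derivative $2\langle\partial_tz,z\rangle$. It applies to weak solutions and to their differences. Hence every weak solution lies in $\C(J;\H)$ and satisfies the energy equality
\[
\|\m(t)\|_2^2+2\int_{t'}^t\big(\mu\|\nabla\m\|_2^2+\alpha\|\m\|_2^2+\beta\|\m\|_4^4\big)\d s=\|\m(t')\|_2^2+2\int_{t'}^t\langle\f,\m\rangle\,\d s,\qquad t\in J.
\]
In particular,
\begin{equation}\label{apriori}
\|\m(t)\|_2^2+\int_{t'}^t\big(\mu\|\nabla\m\|_2^2+2\beta\|\m\|_4^4\big)\d s\leq\|\m(t')\|_2^2+\frac1\mu\|\f\|_{\Lr^2(J;\V')}^2.
\end{equation}
For every initial value in $\H$, the Galerkin method provides a weak solution on $J$; see \cite{AO}. (The passage to the limit is the one in the next lemma.) Weak solutions on adjacent intervals which agree at the common endpoint form a weak solution on the union.

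\begin{lemma}\label{lem-compact}
Let $\m^k$ be weak solutions on $J$ with forces $\f^k\rightharpoonup\f$ in $\Lr^2(J;\V')$, and let $\m^k(t')$ be bounded in $\H$. Then there is a weak solution $\m$ with force $\f$ such that, along a subsequence, $\m^k(t)\rightharpoonup\m(t)$ in $\H$ for every $t\in J$.
\end{lemma}

\begin{proof}
By \eqref{apriori}, the sequence is bounded in the spaces of Definition \ref{def-weak}, and $\partial_t\m^k$ is bounded in $\Lr^{4/3}(J;\V')$. By the Aubin--Lions and Arzel\`a--Ascoli theorems, a subsequence converges to some $\m$ in $\Lr^2(J;\L^4)$, in $\C(J;\V')$ and almost everywhere. The sequences $\m^k\otimes\m^k$ and $c(\m^k)$ are bounded in $\Lr^2(\D\times J)$ and $\Lr^{4/3}(\D\times J)$, respectively. They therefore converge weakly to $\m\otimes\m$ and $c(\m)$, and we can pass to the limit in \eqref{abstract}. Convergence in $\C(J;\V')$ and the bound in $\H$ give weak convergence at each time.
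\end{proof}

\subsection{Well-posedness and Lipschitz estimates}
Let $\m_1,\m_2$ be weak solutions on $J$ with forces $\f_1,\f_2$. Put $z=\m_1-\m_2$ and $u=\frac12(\m_1+\m_2)$. The difference of the convective terms is $(u\cdot\nabla)z+(z\cdot\nabla)u$. So the chain rule and \eqref{midpoint} give
\begin{equation}\label{difference}
\frac12\frac{\d}{\d t}\|z\|_2^2+\mu\|\nabla z\|_2^2+\alpha\|z\|_2^2+\beta(M(u)z,z)+\frac\beta4\|z\|_4^4=b(z,z,u)+\langle\f_1-\f_2,z\rangle.
\end{equation}

\begin{proof}[Proof of Theorems \ref{thm1}(i) and \ref{thm3}(i)]
If $4\beta\mu\geq1$, then
\[
|b(z,z,u)|\leq\mu\|\nabla z\|_2^2+\frac1{4\mu}\||u|z\|_2^2\leq\mu\|\nabla z\|_2^2+\beta(M(u)z,z).
\]
Hence $\frac12\frac{\d}{\d t}\|z\|_2^2\leq\langle\f_1-\f_2,z\rangle$, and both statements follow.
\end{proof}

We return to arbitrary $\beta\mu$. Since $b(z,z,z)=0$, we have $b(z,z,u)=b(z,z,\m_2)$. If $\f_1=\f_2$ and $\m_2\in\Lr^2(J;\L^\infty)$, then \eqref{difference} and Gronwall's inequality yield
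\begin{equation}\label{weak-strong}
\|z(t)\|_2^2+\mu\int_{t'}^t\|\nabla z\|_2^2\,\d s\leq\|z(t')\|_2^2\exp\Big(\frac1\mu\int_J\|\m_2\|_\infty^2\,\d s\Big).
\end{equation}
In particular, a strong solution is the only weak solution with its data.

For $v\in\mathrm D(\A)$, the Sobolev inequalities give
\begin{equation}\label{sobolev}
\|(v\cdot\nabla)v\|_2\leq C\|\nabla v\|_2^{3/2}\|\A v\|_2^{1/2},\qquad\|c(v)\|_2\leq C\|\nabla v\|_2^3.
\end{equation}
Testing the Galerkin system with $\A\m$ therefore gives, as for the NSEs,
\begin{equation}\label{H1}
\frac{\d}{\d t}\|\nabla\m\|_2^2+\mu\|\A\m\|_2^2\leq C\|\nabla\m\|_2^6+C\|\f\|_2^2.
\end{equation}
Together with \eqref{weak-strong}, this has the following standard consequence.

\begin{lemma}\label{lem-local}
Let $\m$ be a weak solution on $J$ with $\f\in\Lr^2(J;\L^2)$ and $\m(t')\in\V$. Then $\m$ is strong on some interval $[t',t'+\tau]$, $\tau>0$, and it remains strong as long as $\|\nabla\m\|_2$ stays bounded.
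\end{lemma}

\subsection{From two solutions to a continuum}
The next lemma is a Kneser-type property. Its proof adapts the idea of Kloeden and Valero \cite{KV}, who used the globally modified NSEs of \cite{CRK} for the same purpose.

\begin{lemma}\label{lem-kneser}
If \eqref{CBF} has two distinct weak solutions for given $\m_0\in\H$ and $\f\in\Lr^2(0,T;\V')$, then it has a continuum of them.
\end{lemma}

\begin{proof}
Call the solutions $\m^{(0)}$ and $\m^{(1)}$. Choose $\tau$ and $\psi\in\H$ with $(\m^{(0)}(\tau),\psi)<(\m^{(1)}(\tau),\psi)$, and let $\xi$ lie between these numbers. It suffices to find a weak solution with the same data and $(\m(\tau),\psi)=\xi$.

For $k\in\mathbb N$, put $\theta_k(u)=k/\max\{k,\|u\|_4\}$ and $\B_k(u)=\theta_k(u)\B(u)$. If $\|u\|_4\geq\|v\|_4$, then
\[
\|\B_k(u)-\B_k(v)\|_{\V'}\leq2\theta_k(u)\|u\|_4\|u-v\|_4+|\theta_k(u)-\theta_k(v)|\,\|v\|_4^2\leq3k\|u-v\|_4.
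\]
With $z=u-v$, Ladyzhenskaya's inequality gives
\[
|\langle\B_k(u)-\B_k(v),z\rangle|\leq Ck\|z\|_2^{1/4}\|\nabla z\|_2^{7/4}\leq\frac\mu2\|\nabla z\|_2^2+C_k\|z\|_2^2.
\]
Consider \eqref{abstract} with $\B_k$ in place of $\B$ and with initial value $\m_0$. Since $\langle\B_k(u),u\rangle=0$, the Galerkin method gives a weak solution satisfying \eqref{apriori}. By the last estimate and the monotonicity of $c$, this solution is unique. It also depends continuously, in $\C([0,T];\H)$, on the force in $\Lr^2(0,T;\V')$.

For $\sigma\in[0,1]$, let $\m^{k,\sigma}$ be the solution of the modified equation with force $\f+h^{k,\sigma}$, where
\[
h^{k,\sigma}=(1-\sigma)(\B_k-\B)(\m^{(0)})+\sigma(\B_k-\B)(\m^{(1)}).
\]
By dominated convergence, $h^{k,\sigma}\to0$ in $\Lr^2(0,T;\V')$, uniformly in $\sigma$. By uniqueness, $\m^{k,0}=\m^{(0)}$ and $\m^{k,1}=\m^{(1)}$. So there is $\sigma_k$ such that $\m^k:=\m^{k,\sigma_k}$ satisfies $(\m^k(\tau),\psi)=\xi$.

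Now $\m^k$ is a weak solution of \eqref{abstract} with force $\f+h^{k,\sigma_k}+(\B-\B_k)(\m^k)$, and
\[
\|(\B-\B_k)(\m^k)\|_{\V'}\leq\min\big\{\|\m^k\|_4^2,\ k^{-2}\|\m^k\|_4^4\big\}.
\]
By \eqref{apriori}, this term is bounded in $\Lr^2(0,T;\V')$ and tends to zero in $\Lr^1(0,T;\V')$. Hence it tends weakly to zero in $\Lr^2(0,T;\V')$. Lemma \ref{lem-compact} provides the required solution.
\end{proof}

\section{Controllability of the linearized system}\label{sec4}

In this section we work on $\R^3$. Let $\U_\tau$ be the set of divergence-free fields $U\in\C_c^\infty(\R^3\times(0,\tau);\R^3)$. We call them \emph{controls of duration $\tau$}. For $U\in\U_\tau$, consider
\begin{equation}\label{linear}
\frac{\d v}{\d t}+\mathcal L_Uv=0,\qquad\mathcal L_Uv:=-\mu\Delta v+\P\big[(U\cdot\nabla)v+(v\cdot\nabla)U+\beta M(U)v\big].
\end{equation}
For each $v(0)\in\H(\R^3)$, this linear parabolic problem has a unique solution in $\Lr^2(0,\tau;\V(\R^3))$. The solution is continuous in $\H(\R^3)$ and satisfies
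\begin{equation}\label{linear-energy}
\frac12\frac{\d}{\d t}\|v\|_2^2+\mu\|\nabla v\|_2^2+\beta(M(U)v,v)=b(v,v,U).
\end{equation}
We write $S_Uv(0)=v(\tau)$. Controls can be applied one after another, and the operators $S_U$ then compose.

We have $|b(z,z,U)|\leq\mu\|\nabla z\|_2^2+\frac1{4\mu}\|U\|_\infty^2\|z\|_2^2$. So for every $v_0\in\H(\R^3)$ and every divergence-free $v^a\in\C^1([0,\tau];\H^2(\R^3))$, the energy estimate for $v-v^a$ gives
\begin{equation}\label{stability}
\|S_Uv_0-v^a(\tau)\|_2\leq E(U)\Big(\|v_0-v^a(0)\|_2+\int_0^\tau\|\partial_tv^a+\mathcal L_Uv^a\|_2\,\d t\Big),
\end{equation}
where $E(U)=\exp\big(\frac1{4\mu}\int_0^\tau\|U\|_\infty^2\,\d t\big)$. In particular, $\|S_U\|\leq E(U)$.

If $4\beta\mu\geq1$, then \eqref{linear-energy} shows that every $S_U$ is a contraction. The aim of this section is the following statement for the remaining range.

\begin{theorem}\label{thm-control}
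Let $4\beta\mu<1$. For every nonzero $v_0\in\H(\R^3)$, the set $\{S_Uv_0:U\in\U_1\}$ is dense in $\H(\R^3)$.
\end{theorem}

We shall localize plane waves as follows. Let $\chi\in\C_c^\infty(\R^3)$, let $k$ be a unit vector, let $d\perp k$, and let $\vartheta\in\R$. Then
\begin{equation}\label{packet}
N^{-1}\operatorname{curl}\big[\chi\sin(Nk\cdot x+\vartheta)\,d\times k\big]=\chi\cos(Nk\cdot x+\vartheta)\,d+\varrho_N,
\end{equation}
where $\varrho_N=N^{-1}\sin(Nk\cdot x+\vartheta)\nabla\chi\times(d\times k)$. The left side belongs to $\mathcal V(\R^3)$. The corrector $\varrho_N$ is supported in $\operatorname{supp}\chi$, and $\|\nabla^i\varrho_N\|_\infty=O(N^{i-1})$ as $N\to\infty$.

\subsection{Pointwise amplification}
The assumption $4\beta\mu<1$ enters the construction only through the next lemma.

\begin{lemma}\label{lem-ode}
Let $4\beta\mu<1$. There are $\ell>0$ and $g\in\C_c^\infty(0,\ell)$ such that the solution of
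\begin{equation}\label{ode}
p'=-\beta g^2p,\qquad q'=-(\mu+\beta g^2)q-gp,\qquad p(0)=1,\quad q(0)=0,
\end{equation}
has final values $p_*=p(\ell)$ and $q_*=q(\ell)$ with
\[
0<p_*<1,\qquad\Gamma:=(p_*^2+q_*^2)^{1/2}>1.
\]
\end{lemma}

\begin{proof}
Solving \eqref{ode}, we find
\[
p_*=\exp\Big(-\beta\int_0^\ell g^2\,\d s\Big),\qquad q_*=-p_*\int_0^\ell e^{-\mu(\ell-s)}g(s)\,\d s.
\]
Choose $\ell$ with $1-e^{-2\mu\ell}>4\beta\mu$. First let $g$ be the positive multiple of $e^{-\mu(\ell-s)}$ with $\int_0^\ell g^2=\xi$. Then
\[
\Gamma^2=e^{-2\beta\xi}\Big(1+\frac{1-e^{-2\mu\ell}}{2\mu}\,\xi\Big).
\]
This expression equals $1$ at $\xi=0$ and has positive derivative there, so $\Gamma>1$ for small $\xi>0$. Since $p_*$ and $q_*$ depend continuously on $g\in\Lr^2(0,\ell)$, we may replace $g$ by a nearby element of $\C_c^\infty(0,\ell)$.
\end{proof}

For the rest of this section we assume $4\beta\mu<1$ and fix these objects.

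\begin{proposition}\label{prop-amplify}
For every $v\in\H(\R^3)$ and $\eps>0$, there is a control $U$ of duration less than $\eps$ such that
\[
\big\||S_Uv|-\Gamma|v|\big\|_2<\eps,\qquad\|S_Uv-p_*v\|_{-1}<\eps.
\]
\end{proposition}

\begin{proof}
Let $\eta>0$. In this proof, $C$ depends only on $\mu$, $\beta$, $\ell$ and $g$.

\smallskip\noindent\textit{Step 1: The control.}
Choose $\wi v\in\mathcal V(\R^3)$ with $\|v-\wi v\|_2\leq\eta$. Choose finitely many disjoint open cubes $Q_j$, numbers $\lambda_j\geq0$ and unit vectors $k_j$ such that $\bar v=\sum_j\lambda_jk_j\mathbf 1_{Q_j}$ satisfies $\|\wi v-\bar v\|_2\leq\eta$. Then choose $\chi_j\in\C_c^\infty(Q_j;[0,1])$ such that $\chi=\sum_j\chi_j$ satisfies $\|(1-\chi)\bar v\|_2\leq\eta$.

Complete $k_j$ to an orthonormal basis $(e_j,e_j',k_j)$, and put
\begin{align*}
W_j&=e_j\cos(Nk_j\cdot x)+e_j'\sin(Nk_j\cdot x),& Y^0&=\sum_j\chi_jW_j,\\
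W_j^\perp&=-e_j\sin(Nk_j\cdot x)+e_j'\cos(Nk_j\cdot x),& Z^0&=\sum_j\lambda_j\chi_jW_j^\perp.
\end{align*}
At each point, the vectors $\bar v$, $Y^0$ and $Z^0$ are mutually orthogonal. Moreover, $|Y^0|=\chi$ and $|Z^0|=\chi|\bar v|$. Let $Y,Z\in\mathcal V(\R^3)$ be obtained from $Y^0,Z^0$ by adding the correctors of \eqref{packet}. For $0\leq t\leq\ell N^{-2}$, define
\[
U(t)=Ng(N^2t)Y,\qquad v^a(t)=p(N^2t)\wi v+q(N^2t)Z.
\]
For large $N$ we have $\|Y\|_\infty\leq2$, and hence $E(U)\leq C$.

\smallskip\noindent\textit{Step 2: The residual.}
The error terms below are measured in $\L^2(\R^3)$. Their constants may depend on the choices made in Step 1, but not on $N$. We have
\begin{align*}
N^{-2}\Delta Z&=-Z^0+O(N^{-1}),& N^{-1}(\wi v\cdot\nabla)Y&=\sum_j\chi_j(\wi v\cdot k_j)W_j^\perp+O(N^{-1}),\\
M(Y)Z&=\chi^2Z^0+O(N^{-1}),& M(Y)\wi v&=\chi^2\wi v+2(Y^0\cdot\wi v)Y^0+O(N^{-1}).
\end{align*}
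The cubes are disjoint, and $W_j,W_j^\perp$ are orthogonal to $k_j$. Hence $(Y\cdot\nabla)Z$ and $(Z\cdot\nabla)Y$ are $O(1)$. So are $(Y\cdot\nabla)\wi v$ and $\Delta\wi v$. It follows that
\[
\partial_tv^a+\mathcal L_Uv^a=N^2\P\big[\mathcal R+O(N^{-1})\big],
\]
where, with $g,p,q$ evaluated at $N^2t$,
\[
\mathcal R=p'\wi v+(q'+\mu q)Z^0+gp\sum_j\chi_j(\wi v\cdot k_j)W_j^\perp+\beta g^2\big[\chi^2(p\wi v+qZ^0)+2p(Y^0\cdot\wi v)Y^0\big].
\]
We now use \eqref{ode}, the relation $Y^0\cdot\bar v=0$, and the fact that $\bar v\cdot k_j=\lambda_j$ on $Q_j$. This gives
\[
\mathcal R=-\beta g^2(1-\chi^2)(p\wi v+qZ^0)+gp\sum_j\chi_j\big((\wi v-\bar v)\cdot k_j\big)W_j^\perp+2\beta g^2p\big(Y^0\cdot(\wi v-\bar v)\big)Y^0.
\]
Thus $|\mathcal R|\leq C\big((1-\chi)|\bar v|+|\wi v-\bar v|\big)$, and so $\|\mathcal R\|_2\leq C\eta$. The duration is $\ell N^{-2}$, so \eqref{stability} yields
\begin{equation}\label{amp-error}
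\limsup_{N\to\infty}\|S_Uv-p_*\bar v-q_*Z^0\|_2\leq C\eta.
\end{equation}

\smallskip\noindent\textit{Step 3: Conclusion.}
By orthogonality, $|p_*\bar v+q_*Z^0|=(p_*^2+\chi^2q_*^2)^{1/2}|\bar v|$. This differs from $\Gamma|\bar v|$ by at most $|q_*|(1-\chi)|\bar v|$. Also, $\|Z^0\|_{-1}\to0$ by \eqref{rellich}. By \eqref{amp-error}, both quantities in the statement have upper limit at most $C\eta$. We take $\eta$ small and then $N$ large.
\end{proof}

\subsection{Damping as a control}
A very short and strong control acts only through the damping term.

\begin{lemma}\label{lem-damp}
Let $w\in\mathcal V(\R^3)$, $z\in\H(\R^3)$ and $\delta,\eps>0$. There is a control $U$ of duration less than $\eps$ such that
\[
\big\|S_Uz-z+\delta\P[M(w)z]\big\|_2\leq\tfrac92\delta^2\|w\|_\infty^4\|z\|_2+\eps.
\]
\end{lemma}

\begin{proof}
The operator $G=\P M(w)$ is self-adjoint and nonnegative on $\H(\R^3)$, with norm at most $3\|w\|_\infty^2$. Hence $\|e^{-\delta G}-I+\delta G\|\leq\frac92\delta^2\|w\|_\infty^4$. Fix $h\in\C_c^\infty(0,1)$ with $\int_0^1h^2=1$, and define $U^\tau\in\U_\tau$ by
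\[
U^\tau(t)=\Big(\frac{\delta}{\beta\tau}\Big)^{1/2}h(t/\tau)\,w.
\]
It suffices to show that $S_{U^\tau}z\to e^{-\delta G}z$ as $\tau\to0$. Since $E(U^\tau)$ does not depend on $\tau$, we may assume that $z\in\mathcal V(\R^3)$.

The operator $G$ is bounded on $\H^2(\R^3)$. Hence
\[
v^a(t)=\exp\Big(-\delta\Big(\int_0^{t/\tau}h^2\,\d s\Big)G\Big)z
\]
is bounded in $\H^2(\R^3)$, uniformly in $t$ and $\tau$. By construction, $\partial_tv^a+\beta\P[M(U^\tau)v^a]=0$. The other terms of $\mathcal L_{U^\tau}v^a$ are $O(\tau^{-1/2})$ in $\L^2$. So \eqref{stability} gives $\|S_{U^\tau}z-e^{-\delta G}z\|_2=O(\tau^{1/2})$.
\end{proof}

In a weak sense, the requirement that $w$ be smooth and divergence-free is no restriction.

\begin{lemma}\label{lem-relax}
Let $d\in\L^\infty(\R^3)$ have compact support, and let $\zeta\in\L^2(\R^3)$ and $\eps>0$. There is $w\in\mathcal V(\R^3)$ such that
\[
\|w\|_\infty\leq2\|d\|_\infty+1,\qquad\|M(w)\zeta-M(d)\zeta\|_{-1}<\eps.
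\]
\end{lemma}

\begin{proof}
The field $d$ is an almost everywhere limit of finite sums $\sum_j\chi_jd_j$, where the $\chi_j\in\C_c^\infty(\R^3;[0,1])$ have disjoint supports and the $d_j$ are constant vectors with $|d_j|\leq\|d\|_\infty$. By dominated convergence, we may assume that $d$ is such a sum. Choose unit vectors $k_j\perp d_j$. By \eqref{packet}, there is $w\in\mathcal V(\R^3)$ with
\[
w=\sqrt2\sum_j\chi_j\cos(Nk_j\cdot x)\,d_j+O(N^{-1})\quad\text{in }\L^\infty.
\]
Since $M$ is quadratic,
\[
M(w)\zeta-M(d)\zeta=\sum_j\cos(2Nk_j\cdot x)\,\chi_j^2M(d_j)\zeta+O(N^{-1})\quad\text{in }\L^2.
\]
By the Riemann--Lebesgue lemma and \eqref{rellich}, the right side tends to zero in $\H^{-1}(\R^3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-control}}
We use the zero control on $(0,\frac12)$ and reach $v=e^{\mu\Delta/2}v_0$. This field is real analytic and not identically zero, so $v\neq0$ almost everywhere. Fix a compactly supported $y\in\L^2(\R^3)$ for which $\rho:=|y|/|v|$ is bounded. By truncation, such fields $y$ are dense in $\L^2(\R^3)$.

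\smallskip\noindent\textit{Step 1: Amplification.}
For each $n$, we apply Proposition \ref{prop-amplify} $n$ times in succession, starting from $v$, with $\eps=n^{-2}\Gamma^{-n}$. We obtain a control of duration less than $1/n$ which takes $v$ to a field $z_n$ with
\[
\big\||z_n|-\Gamma^n|v|\big\|_2\leq\frac1n,\qquad\|z_n-p_*^nv\|_{-1}\leq\frac1n.
\]
Put $\zeta_n=\Gamma^{-n}z_n$. Since $p_*<1<\Gamma$, we have
\begin{equation}\label{zeta}
\|z_n\|_{-1}\to0,\qquad|\zeta_n|\to|v|\ \text{ in }\Lr^2(\R^3),\qquad\zeta_n\rightharpoonup0\ \text{ in }\L^2(\R^3).
\end{equation}

\smallskip\noindent\textit{Step 2: Choice of the damping.}
On $\{y\neq0\}$, put $\sigma_n=\zeta_n+|\zeta_n|\,y/|y|$, so that $|\sigma_n|^2=2\sigma_n\cdot\zeta_n$. Let $\nu_n=\sigma_n/|\sigma_n|$ where $\sigma_n\neq0$. Where $\sigma_n=0$, let $\nu_n$ be a measurably chosen unit vector orthogonal to $\zeta_n$. In both cases $2(\nu_n\cdot\zeta_n)\nu_n=\sigma_n$, and hence $M(\nu_n)\zeta_n=\zeta_n+\sigma_n$.

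Define $d_n=\sqrt\rho\,\nu_n$ on $\{y\neq0\}$ and $d_n=0$ elsewhere. Then
\[
M(d_n)\zeta_n=2\rho\zeta_n+\frac{|\zeta_n|}{|v|}\,y.
\]
By \eqref{zeta} and \eqref{rellich}, the first term tends to zero in $\H^{-1}(\R^3)$. The second tends to $y$ in $\L^2(\R^3)$, because $\rho$ is bounded. Lemma \ref{lem-relax} therefore provides $w_n\in\mathcal V(\R^3)$ with
\begin{equation}\label{rectify}
\sup_n\|w_n\|_\infty<\infty,\qquad\|M(w_n)\zeta_n-y\|_{-1}\to0.
\end{equation}

\smallskip\noindent\textit{Step 3: Passing to the limit.}
We apply Lemma \ref{lem-damp} with $w=w_n$, $z=z_n$, $\delta=\Gamma^{-n}$ and $\eps=1/n$. The resulting control takes $z_n$ to a field $y_n$ with
\[
\big\|y_n-z_n+\P[M(w_n)\zeta_n]\big\|_2\leq C\Gamma^{-n}\|\zeta_n\|_2+\frac1n\longrightarrow0.
\]
By \eqref{zeta} and \eqref{rectify}, $y_n\to-\P y$ in $\H^{-1}(\R^3)$.

The controls of Steps 1 and 3 have total duration $\tau_n<2/n$. For $n>4$, we use the zero control during the remaining time $\frac12-\tau_n$. Altogether we obtain $U_n\in\U_1$ with
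\[
S_{U_n}v_0=e^{\mu(\frac12-\tau_n)\Delta}y_n\longrightarrow-e^{\mu\Delta/2}\P y\quad\text{in }\L^2(\R^3),
\]
by the smoothing property of the heat semigroup. The admissible fields $y$ are dense in $\L^2(\R^3)$, and $e^{\mu\Delta/2}$ has dense range in $\H(\R^3)$. This proves the theorem.\qed

\section{Non-uniqueness and failure of the Lipschitz estimate}\label{sec5}

In this section $4\beta\mu<1$. After a translation, we assume that $0\in\D$ and, in Theorem \ref{thm2}, that $x_0=0$.

Let $\bar\m$ be a weak solution with data $\m_0\in\H$ and $\f_0\in\Lr^2(0,T;\L^2)$. Choose $t_*\in[0,T)$ with $\bar\m(t_*)\in\V$. By Lemma \ref{lem-local}, there is $t^*\in(t_*,T]$ such that
\begin{equation}\label{background}
\bar\m\in\Lr^\infty(t_*,t^*;\V)\cap\Lr^2(t_*,t^*;\L^\infty).
\end{equation}
If $w$ is smooth, divergence-free and compactly supported in $\D$, then $\bar\m+w$ solves \eqref{abstract} with force $\f_0+\F(w)$, where
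\[
\F(w)=\partial_tw-\mu\Delta w+(w\cdot\nabla)w+(\bar\m\cdot\nabla)w+(w\cdot\nabla)\bar\m+\alpha w+\beta\big[c(\bar\m+w)-c(\bar\m)\big].
\]

\subsection{Passing from one scale to the next}
Put
\[
r_n=2^{-n},\qquad t_n=t_*+\tfrac13r_n^2,\qquad I_n=[t_n,t_{n-1}],
\]
so that $I_n$ has length $r_n^2$. For $U\in\U_1$, let
\[
U^{[n]}(x,t)=\frac1{r_n}U\Big(\frac x{r_n},\frac{t-t_n}{r_n^2}\Big).
\]
This field vanishes outside $I_n$ and near its endpoints. Fix $\phi\in\mathcal V(\R^3)$ with $\|\phi\|_2=1$, and write $\phi_r=r^{-3/2}\phi(\cdot/r)$. We always take $n$ so large that $I_n\subset(t_*,t^*)$ and that $\phi_{r_n}$, $\phi_{r_{n-1}}$ and the fields $U^{[n]}$ under consideration are supported in $\D$. Define
\[
K_n=\Big\{z\in\H:\ \big\|z-\bar\m(t_n)-r_n^4\phi_{r_n}\big\|_2\leq\tfrac12r_n^4\Big\}.
\]
Every $z\in K_n$ satisfies
\begin{equation}\label{separation}
\tfrac12r_n^4\leq\|z-\bar\m(t_n)\|_2\leq\tfrac32r_n^4.
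\end{equation}

We want to steer $K_n$ into $K_{n-1}$ during $I_n$. The next lemma shows that, at small scales, the perturbation is governed by \eqref{linear}. It also shows that a weakly vanishing part of the initial perturbation is not amplified.

\begin{lemma}\label{lem-limit}
Fix $U\in\U_1$. For $n$ in an infinite subset of $\mathbb N$, let $\m_n$ be a weak solution on $I_n$ with force $\f_0+\F(U^{[n]})$. Put
\[
v_n(x,s)=r_n^{-5/2}\big(\m_n-\bar\m-U^{[n]}\big)(r_nx,t_n+r_n^2s),\qquad x\in\R^3,\ s\in[0,1].
\]
If $v_n(0)\rightharpoonup v_0$ in $\H(\R^3)$, then
\[
\limsup_{n\to\infty}\|v_n(1)-S_Uv_0\|_2\leq\limsup_{n\to\infty}\|v_n(0)-v_0\|_2.
\]
\end{lemma}

\begin{proof}
We first pass to a subsequence along which the upper limit on the left is a limit. After that, further subsequences may be taken freely.

\smallskip\noindent\textit{A priori estimates.}
Put
\[
\bar\m_n(x,s)=r_n\bar\m(r_nx,t_n+r_n^2s),\qquad u_n=U+\bar\m_n,\qquad\eps_n=r_n^{7/2}.
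\]
By \eqref{background},
\begin{equation}\label{small-background}
\int_0^1\|\bar\m_n\|_\infty^2\,\d s=\int_{I_n}\|\bar\m\|_\infty^2\,\d t\longrightarrow0.
\end{equation}
By scaling, $u_n$ and $u_n+\eps_nv_n$ are weak solutions on the domain $r_n^{-1}\D$, with a common force and with $\alpha$ replaced by $\alpha r_n^2$. Estimate \eqref{weak-strong} does not depend on the domain. It shows that $v_n$ is bounded in $\Lr^\infty(0,1;\H(\R^3))\cap\Lr^2(0,1;\V(\R^3))$, and hence in $\Lr^3(\R^3\times(0,1))$.

\smallskip\noindent\textit{Passing to the limit.}
Let $\psi\in\mathcal V(\R^3)$. For large $n$, its support lies in $r_n^{-1}\D$. Subtracting the two equations, dividing by $\eps_n$ and using \eqref{taylor}, we find
\[
\frac{\d}{\d s}(v_n,\psi)+\langle\mathcal L_Uv_n,\psi\rangle=\omega_n(s),
\]
where
\[
|\omega_n|\leq C_{\psi,U}\Big[\big(r_n^2+\|\bar\m_n\|_\infty+\|\bar\m_n\|_\infty^2\big)\|v_n\|_2+\eps_n\big(1+\|\bar\m_n\|_\infty\big)\|v_n\|_2^2+\eps_n^2\|v_n\|_3^3\Big].
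\]
Thus $\omega_n\to0$ in $\Lr^1(0,1)$. Also, $|\langle\mathcal L_Uv_n,\psi\rangle|\leq C_{\psi,U}\|v_n\|_2$. So $(v_n,\psi)$ is the sum of a uniformly Lipschitz function and a function tending uniformly to zero.

We apply the Arzel\`a--Ascoli theorem for a countable dense set of $\psi$. Along a subsequence, $v_n(s)\rightharpoonup v(s)$ in $\H(\R^3)$ for every $s\in[0,1]$, and $v_n\rightharpoonup v$ in $\Lr^2(0,1;\V(\R^3))$. The limit solves \eqref{linear} with $v(0)=v_0$, so $v(1)=S_Uv_0$.

Let $\chi\in\C_c^\infty(\R^3)$. By \eqref{rellich} and dominated convergence, $\chi v_n\to\chi v$ in $\Lr^2(0,1;\H^{-1}(\R^3))$. By interpolation with the bound in $\Lr^2(0,1;\H^1(\R^3))$, we get $v_n\to v$ in $\Lr^2(0,1;\L^2_{\mathrm{loc}})$. We may also assume that $v_n\to v$ and $\bar\m_n\to0$ almost everywhere.

\smallskip\noindent\textit{Comparison of energies.}
By \eqref{difference},
\[
\|v_n(1)\|_2^2-\|v_n(0)\|_2^2\leq2\int_0^1\Big[b(v_n,v_n,u_n)-\mu\|\nabla v_n\|_2^2-\beta\big(M(u_n+\tfrac12\eps_nv_n)v_n,v_n\big)\Big]\d s.
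\]
The integral of $b(v_n,v_n,\bar\m_n)$ tends to zero by \eqref{small-background}. The integral of $b(v_n,v_n,U)$ tends to that of $b(v,v,U)$, because $U$ has compact support. We use weak lower semicontinuity for the second term and Fatou's lemma for the third. Comparing the result with \eqref{linear-energy}, we obtain
\[
\limsup_{n\to\infty}\big(\|v_n(1)\|_2^2-\|v_n(0)\|_2^2\big)\leq\|v(1)\|_2^2-\|v(0)\|_2^2.
\]
Finally, weak convergence gives $\|v_n(s)-v(s)\|_2^2=\|v_n(s)\|_2^2-\|v(s)\|_2^2+o(1)$ for $s=0,1$. The lemma follows.
\end{proof}

Theorem \ref{thm-control} gives no bound on the controls. The next proposition shows that finitely many of them suffice for all small scales.

\begin{proposition}\label{prop-step}
There are a finite set $\G\subset\U_1$ and an integer $n_*$ with the following property. For all $n\geq n_*$ and $z\in K_n$, there is $U\in\G$ such that every weak solution on $I_n$ with $\m(t_n)=z$ and force $\f_0+\F(U^{[n]})$ satisfies $\m(t_{n-1})\in K_{n-1}$.
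\end{proposition}

\begin{proof}
Let $K=\{v\in\H(\R^3):\|v-\phi\|_2\leq\frac12\}$. This set is weakly compact, has diameter $1$ and does not contain $0$. In the notation of Lemma \ref{lem-limit},
\begin{equation}\label{dictionary}
\m_n(t_n)\in K_n\iff v_n(0)\in K,\qquad\m_n(t_{n-1})\in K_{n-1}\iff\|v_n(1)-16\phi_2\|_2\leq8.
\end{equation}
By Theorem \ref{thm-control}, the norm-open sets $\{v:\|S_Uv-16\phi_2\|_2<1\}$, $U\in\U_1$, cover $K$. Since $K$ is separable, countably many of them suffice. Let $U_1,U_2,\dots$ be the corresponding controls.

Suppose that the proposition is false. Then for each $i$ there are $n(i)>n(i-1)$ and $z_i\in K_{n(i)}$ for which none of $U_1,\dots,U_i$ has the stated property. The fields
\[
r_{n(i)}^{-5/2}\big(z_i-\bar\m(t_{n(i)})\big)(r_{n(i)}\,\cdot)
\]
lie in $K$. Along a subsequence, they converge weakly to some $v_0\in K$. Choose $j$ with $\|S_{U_j}v_0-16\phi_2\|_2<1$.

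For $i\geq j$ and $n=n(i)$, there is a weak solution $\m_n$ on $I_n$ with force $\f_0+\F(U_j^{[n]})$ such that $\m_n(t_n)=z_i$ and $\m_n(t_{n-1})\notin K_{n-1}$. By \eqref{dictionary}, $\|v_n(1)-16\phi_2\|_2>8$. On the other hand, Lemma \ref{lem-limit} gives
\[
\limsup\|v_n(1)-16\phi_2\|_2\leq\operatorname{diam}K+1=2.
\]
This is a contradiction.
\end{proof}

Since $\G$ is finite, there is $R$ such that $U^{[n]}$ and $\F(U^{[n]})$ are supported in $\{|x|\leq Rr_n\}$ for all $U\in\G$. From now on, $C$ may depend on $\G$, $\phi$, $\bar\m$, $\D$, $T$ and the coefficients, but not on the scale. We have
\begin{equation}\label{U-bounds}
|U^{[n]}|\leq Cr_n^{-1},\qquad|\nabla U^{[n]}|\leq Cr_n^{-2},\qquad|\partial_tU^{[n]}|+|\Delta U^{[n]}|\leq Cr_n^{-3}.
\end{equation}
Note also that $|c(a+z)-c(a)|\leq C(|a|^2|z|+|z|^3)$. For $w=U^{[n]}$, \eqref{background} and \eqref{U-bounds} then give
\[
\|\F(w)\|_2\leq C\big(r_n^{-3/2}+\|\bar\m\|_6\|\nabla w\|_3+\|w\|_\infty\|\nabla\bar\m\|_2+\|\bar\m\|_6^2\|w\|_6\big)\leq Cr_n^{-3/2}.
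\]
By the Sobolev and H\"older inequalities, $\|\F(w)\|_{\V'}\leq C\|\F(w)\|_{6/5}\leq Cr_n^{-1/2}$. Hence, for $U\in\G$ and $1\leq\gamma<\frac43$,
\begin{equation}\label{force}
\int_{I_n}\|\F(U^{[n]})\|_{\V'}^2\,\d t\leq Cr_n,\qquad\int_{I_n}\|\F(U^{[n]})\|_2^\gamma\,\d t\leq Cr_n^{2-3\gamma/2}.
\end{equation}
Both bounds are summable in $n$.

\subsection{Proof of Theorem \ref{thm1}(ii)}\label{sec-construction}
Fix $n_0\geq n_*$.

\smallskip\noindent\textit{Step 1: Finitely many scales.}
For $l>n_0$, we start at time $t_l$ from $\bar\m(t_l)+r_l^4\phi_{r_l}\in K_l$ and apply Proposition \ref{prop-step} on $I_l,I_{l-1},\dots,I_{n_0}$ in turn. After time $t_{n_0-1}$, we continue with any weak solution with force $\f_0$. This gives controls $U_{l,n}\in\G$, the field
\[
w^l=\sum_{n=n_0}^lU_{l,n}^{[n]},
\]
and a weak solution $\m^l$ on $[t_l,T]$ with force $\f_0+\F(w^l)$, such that
\begin{equation}\label{in-K}
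\m^l(t_n)\in K_n\qquad\text{for }n_0-1\leq n\leq l.
\end{equation}

\smallskip\noindent\textit{Step 2: The force.}
Since $\G$ is finite, there is a subsequence of $l$ along which, for each $n\geq n_0$, the control $U_{l,n}$ is eventually equal to some $U_{\infty,n}\in\G$. Put
\[
w=\sum_{n\geq n_0}U_{\infty,n}^{[n]},\qquad\f=\f_0+\sum_{n\geq n_0}\F\big(U_{\infty,n}^{[n]}\big).
\]
The summands have disjoint supports in time. By \eqref{force},
\[
\|\f-\f_0\|_{\Lr^2(0,T;\V')}+\|\f-\f_0\|_{\Lr^\gamma(0,T;\L^2)}\leq C_\gamma\big(r_{n_0}^{1/2}+r_{n_0}^{2/\gamma-3/2}\big).
\]
This is less than $\eps$ if $n_0$ is large.

\smallskip\noindent\textit{Step 3: Two solutions.}
The field $\m^{(0)}=\bar\m+w$ is a weak solution with force $\f$ on each $[t_n,T]$, and $\m^{(0)}(t_n)=\bar\m(t_n)$.

For fixed $n$ and large $l$ in the subsequence, $\m^l$ is also a weak solution on $[t_n,T]$ with force $\f$. Its initial value lies in the bounded set $K_n$. We apply Lemma \ref{lem-compact} and take a diagonal subsequence. We obtain a function $\m^{(1)}$, which is a weak solution with force $\f$ on each $[t_n,T]$, such that
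\begin{equation}\label{weak-limit}
\m^l(t)\rightharpoonup\m^{(1)}(t)\quad\text{in }\H\text{ for all }t\in(t_*,T].
\end{equation}
The sets $K_n$ are weakly closed, so \eqref{in-K} gives $\m^{(1)}(t_n)\in K_n$ for all $n\geq n_0-1$. By \eqref{separation}, $\m^{(1)}(t_n)\neq\m^{(0)}(t_n)$. By the same estimate, both $\m^{(0)}(t_n)$ and $\m^{(1)}(t_n)$ converge to $\bar\m(t_*)$ in $\H$.

Estimate \eqref{apriori} on $[t_n,T]$ is uniform in $n$. Hence $\m^{(0)}$ and $\m^{(1)}$ are weak solutions on $[t_*,T]$. They are therefore continuous in $\H$ up to $t_*$, where they take the value $\bar\m(t_*)$. Extending both by $\bar\m$ on $[0,t_*]$, we obtain two distinct weak solutions of \eqref{CBF} with data $\m_0$ and $\f$. Lemma \ref{lem-kneser} gives a continuum. The density statement follows because $\Lr^2(0,T;\H)$ is dense in $\Lr^2(0,T;\V')$.\qed

\subsection{Proof of Theorems \ref{thm2} and \ref{thm3}(ii)}
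We use the construction of Subsection \ref{sec-construction} with $\m_0=0$, $\f_0=0$, $\bar\m=0$ and $t_*=0$. Then $\m^{(0)}=w$.

\begin{lemma}\label{lem-regular}
If $n_0$ is large enough, then each $\m^l$ is strong on $[t_l,T]$, and $\m^{(1)}$ is strong on $[\tau,T]$ for every $\tau\in(0,T)$.
\end{lemma}

\begin{proof}
Let $(\m,u)$ be either $(\m^{(1)},w)$ or $(\m^l,w^l)$, and put $z=\m-u$. We consider indices $n\geq n_0$, with $n\leq l$ in the second case. By \eqref{weak-strong}, \eqref{separation} and \eqref{U-bounds},
\[
\sup_{I_n}\|z\|_2^2+\int_{I_n}\|\nabla z\|_2^2\,\d t\leq Cr_n^8.
\]
Using this bound on $I_{n+1}$, we find $t'\in I_{n+1}$ with $z(t')\in\V$ and $\|\nabla z(t')\|_2^2\leq Cr_n^6$. In the second case with $n=l$, we take $t'=t_l$ instead. The same bound holds there because $z(t_l)=r_l^4\phi_{r_l}$.

By Lemma \ref{lem-local}, $\m$ is strong to the right of $t'$. While it is strong and $t\leq t_{n-1}$, we may test the equation for $z$ with $\A z$. By \eqref{sobolev} and \eqref{U-bounds},
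\[
\frac{\d}{\d t}\|\nabla z\|_2^2\leq C\big(r_n^{-2}\|\nabla z\|_2^2+r_n^{-4}\|z\|_2^2+\|\nabla z\|_2^6\big).
\]
As long as $\|\nabla z\|_2\leq1$, the right side is at most $Cr_n^{-2}(\|\nabla z\|_2^2+r_n^6)$. Since $t_{n-1}-t'\leq2r_n^2$, Gronwall's inequality gives $\|\nabla z\|_2^2\leq Cr_n^6$, which is less than $1$ if $n_0$ is large. Hence $\m$ is strong on $I_n$, and this bound holds throughout $I_n$.

On $[t_{n_0-1},T]$, both $u$ and the force vanish, and $\|\nabla\m(t_{n_0-1})\|_2^2\leq Cr_{n_0}^6$. By \eqref{H1}, we have $\|\nabla\m\|_2^2\leq Ce^{CT}r_{n_0}^6$ as long as $\|\nabla\m\|_2\leq1$. So for large $n_0$ the solution is strong up to time $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The field $w$ and the force $\f=\F(w)$ are smooth for $t>0$. For $t\in I_n$, \eqref{U-bounds} gives $|\f|\leq Cr_n^{-3}$, and $|x|+\sqrt t\leq(R+2)r_n$ on the support of $\f$. This proves the pointwise bound. The integrability of $\f$ follows from \eqref{force}. By Lemma \ref{lem-regular}, the solutions $w$ and $\m^{(1)}$ have the required properties.
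\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}(ii)]
Let $l$ run through the subsequence in \eqref{weak-limit}. Put $\m_l=w^l$ and $\f_l=\F(w^l)$. Define
\[
\wi\m_l(t)=\begin{cases}
0,&0\leq t\leq t_{l+1},\\[1mm]
\dfrac{t-t_{l+1}}{t_l-t_{l+1}}\,r_l^4\phi_{r_l},&t\in I_{l+1},\\[3mm]
\m^l(t),&t_l\leq t\leq T,
\end{cases}
\qquad\qquad\wi\f_l=\f_l+\mathbf 1_{I_{l+1}}\F(\wi\m_l).
\]
Each of the controls $\f_l,\wi\f_l$ is a bounded function. By Lemma \ref{lem-regular}, $\m_l$ and $\wi\m_l$ are strong solutions on $[0,T]$ with these controls and zero initial value. By \eqref{weak-strong}, they are the only weak solutions with these data.

Since $r_l^4\phi_{r_l}=r_l^{5/2}\phi(\cdot/r_l)$ and $t_l-t_{l+1}=\frac14r_l^2$, we have
\[
\|\wi\f_l-\f_l\|_{\Lr^\infty(\D\times(0,T))}\leq Cr_l^{1/2}\longrightarrow0.
\]
For fixed $n$ and large $l$, we have $\f_l=\f$ on $[t_n,T]$. Together with \eqref{force}, this shows that both sequences of controls converge to $\f$ in $\Lr^2(0,T;\V')\cap\Lr^1(0,T;\L^2)$. Finally, \eqref{weak-limit} and Fatou's lemma give
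\[
\liminf_{l\to\infty}\int_0^T\|\wi\m_l-\m_l\|_2^2\,\d t\geq\int_0^T\|\m^{(1)}-w\|_2^2\,\d t>0.\qedhere
\]
\end{proof}

\begin{remark}
The optimality conditions in \cite{KC} are derived from \cite[Proposition 4.2]{KC}. For two states $\m_1,\m_2$ with a common initial value and for $h\in\Lr^2(0,T;\L^2)$, that result provides an intermediate adjoint state $\mathfrak q$ with
\[
\int_0^T(\f_1-\f_2,\mathfrak q)\,\d t=\int_0^T(h,\m_1-\m_2)\,\d t,\qquad\|\mathfrak q\|_{\Lr^\infty(0,T;\H)}\leq C\|h\|_{\Lr^2(0,T;\L^2)},
\]
where $C$ does not depend on the states. Taking $h=\m_1-\m_2$ gives $\|\m_1-\m_2\|_{\Lr^2(0,T;\H)}\leq C\|\f_1-\f_2\|_{\Lr^1(0,T;\L^2)}$. By Theorem \ref{thm3}(ii), no statement of this form holds when $4\beta\mu<1$, even for strong solutions starting from rest.
\end{remark}

\end{document}
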